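\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{lemmaApp}{Lemma}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\T}{\top}
\newcommand{\HH}{\mathsf H}
\newcommand{\M}{\mathcal M}
\newcommand{\la}{\lessapprox}
\DeclareMathOperator{\E}{\mathbf E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\srank}{srank}

\title{Multivariate Linear Regression with Adversarially Mismatched Data:\\ How Many Correct Pairs Are Needed?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regression on linked files is usually analyzed under one of two assumptions: most (response, predictor) pairs are correct, or the mismatches do not depend on the data. We remove both. Gaussian records with $d$ predictors and $m$ responses are arranged into $n$ pairs by an adversary who sees all the data and has to leave only $s$ pairs intact, at unknown positions. Let $r$ be the stable rank of the regression parameter, adjusted for noise. We give a polynomial-time method that restores the entire correspondence, and hence the oracle least squares estimator, once $s$ exceeds
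\[
r^{-t/2}\max\{n,\ \sqrt n\,(dm)^{t/4}\}
\]
by a polylogarithmic factor for some fixed integer $t\ge2$. Thus polylogarithmically many informative responses make any constant fraction of adversarial mismatches tolerable, and polynomially many allow the fraction of correct pairs to vanish polynomially. Over a broad range of parameters, the minimum over $t$ is matched up to an arbitrarily small power of $n$ by a low-degree lower bound, in which the adversary cancels the leading cross moments merely by reordering records.
\end{abstract}

\section{Introduction}

The predictors and the responses of a regression problem often come from different files. If the files share no unique identifier, they have to be linked through incomplete information, and some of the resulting pairs combine records of different units. Statisticians have studied such broken samples since \citet{DFG71}; the recent literature speaks of shuffled regression or unlabeled sensing. Two features of record linkage are difficult for theory. The fraction of wrong pairs can be large. The errors also depend on the data, in a way that the recipient of the linked file rarely knows. Both features reappear in data confidentiality, where a custodian who swaps records can inspect them first. This paper asks how many correct pairs must remain for an efficient method to undo all mismatches, whatever mechanism produced them.

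\medskip
\noindent\emph{Related Work.} Our starting point is \citet{SBL20}, who extend the study of sparse mismatches in \citet{SB19} to $m$ responses. They estimate the regression parameter $B^*$ by treating mismatches as outliers and then match the records. Their analysis shows that matching becomes much easier as the stable rank of $B^*$ grows. It requires the fraction of mismatches to be below a small constant, and they ask whether this fraction can be raised to $1-\delta$. Their case study shows why dependence on the data matters: there, about $63\%$ of the pairs are mismatched by a permutation chosen to maximize the distortion of the responses. Subsequent methods cover few mismatches \citep{MW21}, random mismatches \citep{SDB21}, or a permutation that is fixed in advance and moves a constant fraction of the rows \citep{ZL23}. In a distribution-free model with candidate links, \citet{CGKK26} show that learning can become impossible when the candidates depend on the sample.

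A method for fully shuffled data would not need correct pairs at all. That problem is NP-hard in the worst case \citep{PWC18}, and low-degree polynomials fail on it when $m\ll d$ \citep{Li25}. Efficient methods are known without noise \citep{HSS17}, for very small $d$ \citep{GWX26}, and for $m=d$ with orthogonal $B^*$ and large constant correlation \citep{NSX26}.

Mismatches can also be treated as arbitrary outliers. With a fraction $\delta<1/2$ of inliers, one then obtains a list of candidates in time $d^{\mathrm{poly}(1/\delta)}$ \citep{KKK19}, and there is evidence that exponential dependence on $1/\delta$ is unavoidable \citep{DKPPS21}. Computational barriers persist when only the responses are corrupted \citep{DGKPX26}. Closest in spirit to our work is list decoding by moments \citep{CSV17}, in particular for regression data that arrive in clean or corrupted batches \citep{DJKS23,DKKLP25}. A batch contains many predictor vectors, whereas our $m$ responses share one.

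\medskip
\noindent\emph{Contributions.} We show that multiple responses remove the need for both sparsity and independence of the mismatches. Put $D=dm$ and
\begin{equation}\label{eq:threshold}
r=\frac{\|B^*\|_F^2}{\|B^*\|^2+\sigma^2},\qquad
s_t=r^{-t/2}\max\{n,\sqrt n\,D^{t/4}\},\qquad s_*=\min_{t\in\{2,3,\dots\}}s_t,
\end{equation}
where $\sigma^2$ is the noise variance. Theorem~\ref{thm:upper} states that for every fixed $t$, about $s_t$ correct pairs suffice for exact recovery in polynomial time, simultaneously for all orderings of the records. For $r$ at least polylogarithmic, this answers the question of \citet{SBL20}, even with adversarial mismatches and vanishing $\delta$. Theorem~\ref{thm:lower} gives a low-degree lower bound at $s_*$. The threshold can be polynomially larger than what suffices for mismatches that are independent of the data.

The main tool is Lemma~\ref{lem:select}, which controls sums over adversarially selected pairs in an arbitrary norm. It combines random halving with sample compression \citep{LW86}, and is related to the submatrix bounds of \citet{ALPT10}. Uniform bounds play a similar role for semirandom planted clique in \citet{BBKS24}.

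\medskip
\noindent\emph{Outline.} The model and the method are described in \S\ref{sec:problem} and the results in \S\ref{sec:main}. Open questions are collected in \S\ref{sec:conclusion}. All proofs are in the appendix.

\medskip
\noindent\emph{Notation.} Unless stated otherwise, $\|\cdot\|$ is the Euclidean norm of a vector and the spectral norm of a matrix. Tensors are identified with vectors. We write $\iota=\sqrt{-1}$. The symbol $\T$ denotes transposition without conjugation and $\HH$ the conjugate transpose. The relation $a\la b$ means $a\le(\log n)^Cb$ for a constant $C$ that depends only on $t$. We assume throughout that $n$ is sufficiently large and that $r\ge1$.

\section{Problem statement and proposed approach}\label{sec:problem}

\subsection{Setup}

Each observational unit $u$ has two \emph{records},
\begin{equation}\label{eq:model}
\x^{(u)}\sim N(0,I_d),\qquad \y^{(u)}=B^{*\T}\x^{(u)}+\sigma\boldsymbol\epsilon^{(u)},\qquad \boldsymbol\epsilon^{(u)}\sim N(0,I_m),
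\end{equation}
with all predictors and errors independent. One file contains the predictors of $n$ units and another the responses of $n$ units. The two sets of units do not depend on the data, and they have an unknown number $n_*$ of units in common. A linkage procedure orders the two files, and we observe the resulting pairs $(\x_i,\y_i)$, $1\le i\le n$.

Set $\theta^*(i)=j$ if $\y_i$ and $\x_j$ belong to the same unit, and $\theta^*(i)=0$ if $\y_i$ has no match. Pair $i$ is \emph{correct} if $\theta^*(i)=i$. Our goal is to recover $\theta^*$, or equivalently the matching $\M=\{(\theta^*(i),i):\theta^*(i)\neq0\}$. Least squares on $\M$ is the oracle estimator. For $n_*>d+1$ its mean squared error in Frobenius norm is $\sigma^2dm/(n_*-d-1)$.

\medskip
\noindent\emph{Assumptions.}
\begin{itemize}
\item At least $s$ pairs are correct. Nothing else is assumed about the linkage procedure. It may use all records and $B^*$ to decide which pairs to keep and how to arrange the others. Missing matches are allowed, but one-to-many matches are not.
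\item The signal is measured by $r$. With $\srank(B^*)=\|B^*\|_F^2/\|B^*\|^2$ and $\mathsf{SNR}=\|B^*\|_F^2/(\sigma^2m)$,
\[
\frac1r=\frac1{\srank(B^*)}+\frac1{m\,\mathsf{SNR}},\qquad r\le\min\{d,m\}\le\sqrt D .
\]
For $m\le d$, well-conditioned $B^*$ and $\mathsf{SNR}=\Omega(1)$, we have $r\asymp m$.
\item The recovery results hold for any centered joint Gaussian law of $(\x^{(u)},\y^{(u)})$, with $r=\|\Cov(\x,\y)\|_F^2/(\|\Cov\x\|\,\|\Cov\y\|)$. No covariance matrix needs to be known.
\end{itemize}
Our method is invariant under rescaling of either file. In the analysis we therefore assume $\|\Cov\x\|=\|\Cov\y\|=1$, so that $\Gamma=\E[\x^{(u)}\otimes\y^{(u)}]\in\R^D$ satisfies $\|\Gamma\|^2=r$.

\subsection{Approach}

The component of $\x_j\otimes\y_i$ in the direction of $\Gamma$ is about $\sqrt r$ if the two records match. It is at most logarithmic for every other combination. In the $t$-th moment of this component, the correct pairs thus contribute $sr^{t/2}$, while the others contribute at most about $n$, however they were chosen. The direction is unknown, and spectral methods for tensors of order $t$ face a noise level of $\sqrt nD^{t/4}$. These are the two terms in $s_t$.

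Higher moments also contain large terms that come from the marginal covariances. We remove them by attaching two unrelated records to each pair:
\begin{equation}\label{eq:augment}
z_i=(\x_i+\iota\x_{i'})\otimes(\y_i+\iota\y_{i''}),\qquad w_i=z_i^{\otimes\ell},\qquad \ell=\lfloor t/2\rfloor .
\end{equation}
Auxiliary samples serve a similar purpose in \citet{LL22}. For disjoint sets $I,J$ of positions, let $M=\sum_{i\in I}M_i$, where
\begin{equation}\label{eq:M}
M_i=\begin{cases}
\sum_{j\in J}(z_i^\T z_j)^\ell\,\mathbf e_i\mathbf e_j^\T, & t\text{ even},\\[.5ex]
\sum_{j\in J}(z_i^\T z_j)\,(w_iw_i^\T)\otimes(w_jw_j^\T), & t\text{ odd},
\end{cases}
\end{equation}
and the $\mathbf e_i$ are coordinate vectors. The second matrix is the familiar device for tensors of odd order \citep{HSS15,BM16}. Stage 1 samples pairs according to their contribution to the largest singular value of $M$.

Stage 2 extends these pairs to the full matching. For candidate matches $e=(j,i)$ and $f=(j',i')$, put $K_{ef}=(\x_j^\T\x_{j'})(\y_i^\T\y_{i'})$ if $j\ne j'$ and $i\ne i'$, and $K_{ef}=0$ otherwise. Starting from the output $S_0$ of Stage 1, a matching $S$ is replaced by
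\begin{equation}\label{eq:update}
S^+\in\arg\max_{S'}\sum_{e\in S'}\Big(\frac1{|S|}\sum_{f\in S}K_{ef}-\frac{\widehat r}2\Big),
\qquad \widehat r=\frac1{|S_0|^2}\sum_{e,f\in S_0}K_{ef}.
\end{equation}
The maximum is over all matchings between the two files, not necessarily perfect. This is a linear assignment problem.

\medskip
\noindent\fbox{\begin{minipage}{0.97\textwidth}
\textbf{Algorithm 1.} Input: the linked file and the parameters $s,t$.

\smallskip
\textbf{1. Identify correct pairs.} Draw $6\lfloor n/100\rfloor$ positions uniformly without replacement and group them into triples $(i,i',i'')$ for use in \eqref{eq:augment}. Let $I$ and $J$ consist of the positions $i$ in the first and second half of the triples. Starting with $S_0=\emptyset$, repeat $\lceil s/400\rceil$ times: compute leading left and right singular vectors $u,u'$ of $M$; draw $i\in I$ with probability proportional to $|u^\HH M_iu'|$; delete $i$ from $I$ and add $(i,i)$ to $S_0$.

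\smallskip
\textbf{2. Restore the correspondence.} Apply \eqref{eq:update} $\lceil\log_2n\rceil+1$ times.

\smallskip
Run both stages $\lceil4\log n\rceil$ times independently. Return the most frequent matching and the least squares estimator based on it.
\end{minipage}}

\medskip
For even $t$, the matrix $M$ has at most $n$ rows and columns and needs only inner products of records. For odd $t$ it has $D^{2\ell}\le n^2$ rows and columns under the condition of Theorem~\ref{thm:upper}. The number of arithmetic operations is therefore bounded by a polynomial in $n,d,m$ whose degree does not depend on $t$.

\medskip
\noindent\emph{Illustration.} Let $d=m^2$ and $r\asymp m$. As $n$ grows, moments of increasing order become useful, and odd orders cannot be skipped.
\[
\begin{array}{l|ccccc}
n& m^3&m^4&m^5&m^6&m^7\\\hline
\text{best }t&2&3&3\text{ or }4&4&5\\
\text{order of }s_*&m^2&m^{2.75}&m^{3.5}&m^4&m^{4.75}
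\end{array}
\]

\section{Main results}\label{sec:main}

We first state the guarantee for Algorithm 1 and the corresponding lower bound. The two stages are then treated separately.

\begin{theorem}\label{thm:upper}
Let $t\ge2$ be an integer, and if $t$ is odd suppose that $n\ge D^{t/2}/r$. There is a constant $C$, depending only on $t$, such that the following holds if $n\ge C$ and
\[
n\ \ge\ s\ \ge\ (\log n)^C\,s_t .
\]
With probability at least $1-1/n$, the records are such that for \emph{every} ordering of the two files with at least $s$ correct pairs, Algorithm 1 returns $\theta^*$ and the oracle least squares estimator with probability at least $1-1/n$ over its own random choices.
\end{theorem}

\noindent The condition for odd $t$ costs nothing: if it fails, then $s_{t-1}\le s_t$. A lower bound on $r$ suffices for choosing $t$. If $t_*$ is the least integer $t\ge2$ with $D^{t/2}\ge n$, the minimum in \eqref{eq:threshold} is attained at $t_*$ or $t_*-1$. Hence the theorem reaches $s_*$ whenever $D=n^{\Omega(1)}$. We note three consequences.

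\begin{itemize}
\item[i)] With $t=2$, a fraction $1-\delta$ of adversarial mismatches is tolerated if $r\ge(\log n)^C/\delta$ and $n\ge(\log n)^{2C}dm/(\delta r)^2$. For comparison, at constant $\mathsf{SNR}$ the analysis in \citet{SBL20} restores the correspondence after $k$ mismatches if $n\gtrsim d\max\{k,d\}$.
\item[ii)] If $r\asymp m\asymp d=n^{\Omega(1)}$, then $s_*\asymp\sqrt n$. All but $\sqrt n\,(\log n)^{O(1)}$ pairs may then be mismatched.
\item[iii)] Suppose that the ordering is fixed in advance and has exactly $s$ correct pairs. The sum $\sum_{j\ne i}(\x_i^\T\x_j)(\y_i^\T\y_j)$ then equals $sr$ or $0$, according to whether pair $i$ is correct, up to an error of order $\sqrt{nD}+s\sqrt r$ in $L^2$. So about $\sqrt{nD}/r$ correct pairs suffice. The threshold $s_*$ exceeds this by a factor of at least $\min\{(n/D)^{1/2},(D/r^2)^{1/4}\}$. The next result indicates that this cost of data dependence is real.
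\end{itemize}

\subsection*{Limits of Efficient Recovery}

\begin{theorem}\label{thm:lower}
Fix $\varepsilon>0$, let $n\to\infty$, and suppose that
\[
n^{4\varepsilon}\le r\le m\le d,\qquad r^2\le n^{-4\varepsilon}D,\qquad n\ge D/r .
\]
Let $\sigma^2=1-r/m$ and $B^*=\sqrt{r/m}\,Q$, where $Q$ is uniform among the $d\times m$ matrices with orthonormal columns. There are distributions $P_B$ on $\R^{d+m}$, and a choice of files and linkage procedure with at least $s=n^{-\varepsilon}s_*$ correct pairs, such that the following hold.
\begin{itemize}
\item[(a)] Given $B^*$, the law of the linked file is within $o(1)$ of $P_{B^*}^{\otimes n}$ in total variation.
\item[(b)] Let $\mathbb P_1=\E_{B^*}P_{B^*}^{\otimes2n}$ and $\mathbb P_0=N(0,I_{d+m})^{\otimes2n}$. For some $c=c(\varepsilon)>0$, every polynomial $f$ of degree at most $n^c$ satisfies
\[
|\E_{\mathbb P_1}f-\E_{\mathbb P_0}f|\le n^{-\varepsilon/2}\,(\Var_{\mathbb P_0}f)^{1/2}.
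\]
\item[(c)] Suppose that a method returns, with probability at least $p$, either $\theta^*$ or an estimate with $\|\widehat B-B^*\|_F\le\frac12\|B^*\|_F$. At polynomial extra cost it yields a test of $\mathbb P_0$ against $\mathbb P_1$ with level $o(1)$ and power at least $p-o(1)$.
\end{itemize}
\end{theorem}

\noindent Below $s_*$, recovery of the correspondence and even rough estimation of $B^*$ would thus solve a testing problem on which polynomials of degree $n^c$ have vanishing advantage. This is standard evidence of computational hardness \citep{Hop18}, although it does not rule out all efficient algorithms \citep{BHJK25}. The condition $n\ge D/r$ is natural: at bounded $\mathsf{SNR}$, even the oracle has relative error bounded away from zero when it fails.

The construction uses moment matching, as in \citet{DKS17}. Here the adversary cannot create outliers. Part (a) shows that reordering existing records is enough.

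\subsection*{Identification of Correct Pairs}

To treat all orderings at once, we describe pairs through their units. A \emph{plain link} is a pair of units $(a,b)$, with vector $z=\x^{(a)}\otimes\y^{(b)}$. An \emph{augmented link} is a quadruple $(a,b,a',b')$ of units, distinct except that possibly $a=b$, with vector
\[
z=(\x^{(a)}+\iota\x^{(a')})\otimes(\y^{(b)}+\iota\y^{(b')}).
\]
Only records in the two files are used. A link is \emph{correct} if $a=b$. This gives four \emph{types}, each with at most $n^4$ links, and the law of $z$ depends only on the type. A \emph{family} is a set of links of one type in which no record occurs twice. Two links \emph{overlap} if they have a unit in common. A pair $(I,J)$ of disjoint families is \emph{free} if no two links in $I\cup J$ overlap.

\begin{lemma}\label{lem:select}
Fix two types. For each family $J$ of the second type, possibly empty, let $F_J$ be a polynomial map of degree at most $t$ from $\CC^D$ into a finite-dimensional complex normed space. The space may depend on $J$, and the coefficients on $J$ and its records. Define
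\[
R(I,J)=\E_\epsilon\Big\|\sum_{i\in I}\epsilon_iF_J(z_i)\Big\|,\qquad
v(J)=\sup_{\phi}\big(\E_z|\phi(F_J(z))|^2\big)^{1/2},
\]
where the $\epsilon_i$ are independent random signs, $z$ is an independent vector of the first type, and $\phi$ ranges over the linear functionals of norm at most one. With probability at least $1-n^{-2}$, for every free pair $(I,J)$ of these types and every $k\ge\max\{|J|,1\}$, there is $I'\subseteq I$ with $|I'|\le k/2$ and
\[
\Big\|\sum_{i\in I}F_J(z_i)\Big\|-\Big\|\sum_{i\in I'}F_J(z_i)\Big\|\ \la\ R(I,J)+|I|\,v(J).
\]
\end{lemma}

\noindent For a fixed family, symmetrization would give a bound in terms of $R$ and the mean. The lemma says that choosing the family after seeing the data costs only logarithmic factors and a shift of $v(J)$ per term.

Below, $q=1$ for plain links and $1\le q\le t$ for augmented links. Let $\mu_q=\E z^{\otimes q}$ for a correct link. Then $\|\mu_q\|^2\asymp r^q$ and $\|\mu_1\|^2=r$ (Lemma~\ref{lem:moments}). For two plain or two augmented links, put
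\[
\Delta_{ij}=(z_i^\T z_j)^q\,\mathbb I(i,j\text{ share no record})-\|\mu_q\|^2\,\mathbb I(i,j\text{ are both correct}).
\]

\begin{lemma}\label{lem:kernel}
With probability $1-O(n^{-2})$, all families $I,J$ that are both plain or both augmented satisfy
\[
\big\|(\Delta_{ij})_{i\in I,j\in J}\big\|\ \la\ \sqrt{(|I|+|J|)D^q}+\chi\sqrt{|I||J|},
\]
where $\chi=1$, $r^{q/2}$ or $r^{q-1/2}$ according to whether neither, one or both of the families are correct.
\end{lemma}

\noindent Lemma~\ref{lem:kernel} handles Stage 1 for even $t$. For odd $t$ we apply Lemma~\ref{lem:select} to two matrix norms.

\begin{prop}\label{prop:stage1}
Under the conditions of Theorem~\ref{thm:upper}, with probability at least $1-1/(2n)$ the records have the following property. For every ordering with at least $s$ correct pairs, with probability at least $0.9$ Stage 1 returns a set $S_0$ of which at least $99\%$ is correct.
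\end{prop}

\subsection*{Restoring Correspondence}

The set $S_0$ depends on the records and on the adversary, so Stage 2 also needs a uniform guarantee.

\begin{prop}\label{prop:stage2}
There is a universal constant $C$ such that if $r\ge(\log n)^C$, the following holds with probability at least $1-1/(2n)$. From every matching $S_0$ with $|S_0|\ge(\log n)^CD/r^2$ and $|S_0\cap\M|\ge0.99|S_0|$, Stage 2 returns $\M$.
\end{prop}

\noindent The proof also shows that exhaustive search finds such an $S_0$ whenever $n_*\ge(\log n)^CD/r^2$. The instances of Theorem~\ref{thm:lower} satisfy this condition, so their difficulty is purely computational.

\section{Conclusion}\label{sec:conclusion}

With sufficiently many informative responses, a small number of correct pairs at unknown positions is enough to repair a linked file efficiently, however the other pairs were formed. The number $s_*$ in \eqref{eq:threshold} is sufficient up to logarithmic factors, and in the range of Theorem~\ref{thm:lower} its exponent is optimal in the low-degree sense. For confidentiality, this means that in model \eqref{eq:model} no swapping rule hides the correspondence if it leaves substantially more than $s_*$ pairs intact.

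Several questions remain. We have not optimized the logarithmic factors, so the range $r\asymp\log n$ is not covered. The hard instances contain many missing matches, and we do not know whether the same threshold holds when $\theta^*$ must be a permutation. Finally, the augmentation \eqref{eq:augment} relies on Gaussianity, and extensions to other designs and to one-to-many matches would be useful.

\begin{thebibliography}{99}\small
\bibitem[Adamczak et al.(2010)]{ALPT10} R.~Adamczak, A.~Litvak, A.~Pajor and N.~Tomczak-Jaegermann. Quantitative estimates of the convergence of the empirical covariance matrix in log-concave ensembles. \emph{J. Amer. Math. Soc.}, 23, 2010.
\bibitem[Bai and Hsing(2005)]{BH05} Z.~Bai and T.~Hsing. The broken sample problem. \emph{Probab. Theory Related Fields}, 131, 2005.
\bibitem[Barak and Moitra(2016)]{BM16} B.~Barak and A.~Moitra. Noisy tensor completion via the sum-of-squares hierarchy. \emph{COLT}, 2016.
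\bibitem[B{\l}asiok et al.(2024)]{BBKS24} J.~B{\l}asiok, R.-D.~Buhai, P.~Kothari and D.~Steurer. Semirandom planted clique and the restricted isometry property. \emph{FOCS}, 2024.
\bibitem[Buhai et al.(2025)]{BHJK25} R.-D.~Buhai, J.-T.~Hsieh, A.~Jain and P.~Kothari. The quasi-polynomial low-degree conjecture is false. \emph{FOCS}, 2025.
\bibitem[Charikar et al.(2017)]{CSV17} M.~Charikar, J.~Steinhardt and G.~Valiant. Learning from untrusted data. \emph{STOC}, 2017.
\bibitem[Chen et al.(2026)]{CGKK26} A.~Chen, C.~Gentile, H.~Kaplan and T.~Koren. Supervised learning with hidden correspondences. arXiv:2612.02241.
\bibitem[Das et al.(2023)]{DJKS23} A.~Das, A.~Jain, W.~Kong and R.~Sen. Efficient list-decodable regression using batches. \emph{ICML}, 2023.
\bibitem[DeGroot et al.(1971)]{DFG71} M.~DeGroot, P.~Feder and P.~Goel. Matchmaking. \emph{Ann. Math. Statist.}, 42, 1971.
\bibitem[Diakonikolas et al.(2017)]{DKS17} I.~Diakonikolas, D.~Kane and A.~Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{FOCS}, 2017.
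\bibitem[Diakonikolas et al.(2021)]{DKPPS21} I.~Diakonikolas, D.~Kane, A.~Pensia, T.~Pittas and A.~Stewart. Statistical query lower bounds for list-decodable linear regression. \emph{NeurIPS}, 2021.
\bibitem[Diakonikolas et al.(2025)]{DKKLP25} I.~Diakonikolas, D.~Kane, S.~Karmalkar, S.~Liu and T.~Pittas. Batch list-decodable linear regression via higher moments. arXiv:2503.09802.
\bibitem[Diakonikolas et al.(2026)]{DGKPX26} I.~Diakonikolas, C.~Gao, D.~Kane, A.~Pensia and D.~Xie. Robust regression with adaptive contamination in response: optimal rates and computational barriers. arXiv:2604.04228.
\bibitem[Gong et al.(2026)]{GWX26} S.~Gong, Y.~Wu and J.~Xu. The broken-sample problem revisited II: detecting hidden linear dependencies. arXiv:2611.29186.
\bibitem[Hopkins(2018)]{Hop18} S.~Hopkins. \emph{Statistical Inference and the Sum of Squares Method}. PhD thesis, Cornell University, 2018.
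\bibitem[Hopkins et al.(2015)]{HSS15} S.~Hopkins, J.~Shi and D.~Steurer. Tensor principal component analysis via sum-of-squares proofs. \emph{COLT}, 2015.
\bibitem[Hsu et al.(2017)]{HSS17} D.~Hsu, K.~Shi and X.~Sun. Linear regression without correspondence. \emph{NeurIPS}, 2017.
\bibitem[Janson(1997)]{Jan97} S.~Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem[Karmalkar et al.(2019)]{KKK19} S.~Karmalkar, A.~Klivans and P.~Kothari. List-decodable linear regression. \emph{NeurIPS}, 2019.
\bibitem[Li(2025)]{Li25} Z.~Li. A computational transition for detecting multivariate shuffled linear regression by low-degree polynomials. arXiv:2504.03097.
\bibitem[Littlestone and Warmuth(1986)]{LW86} N.~Littlestone and M.~Warmuth. Relating data compression and learnability. Technical report, 1986.
\bibitem[Liu and Li(2022)]{LL22} A.~Liu and J.~Li. Clustering mixtures with almost optimal separation in polynomial time. \emph{STOC}, 2022.
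\bibitem[Mazumder and Wang(2021)]{MW21} R.~Mazumder and H.~Wang. Linear regression with partially mismatched data: local search with theoretical guarantees. arXiv:2106.02175.
\bibitem[Niu et al.(2026)]{NSX26} X.~Niu, T.~Schramm and J.~Xu. High-dimensional Procrustes matching via tree counts. arXiv:2607.08538.
\bibitem[Pananjady et al.(2018)]{PWC18} A.~Pananjady, M.~Wainwright and T.~Courtade. Linear regression with shuffled data: statistical and computational limits of permutation recovery. \emph{IEEE Trans. Inform. Theory}, 64, 2018.
\bibitem[Slawski and Ben-David(2019)]{SB19} M.~Slawski and E.~Ben-David. Linear regression with sparsely permuted data. \emph{Electron. J. Stat.}, 13, 2019.
\bibitem[Slawski et al.(2020)]{SBL20} M.~Slawski, E.~Ben-David and P.~Li. Two-stage approach to multivariate linear regression with sparsely mismatched data. \emph{J. Mach. Learn. Res.}, 21, 2020. arXiv:1907.07148.
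\bibitem[Slawski et al.(2021)]{SDB21} M.~Slawski, G.~Diao and E.~Ben-David. A pseudo-likelihood approach to linear regression with partially shuffled data. \emph{J. Comput. Graph. Statist.}, 30, 2021.
\bibitem[Tropp(2015)]{Tro15} J.~Tropp. An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.}, 8, 2015.
\bibitem[Zhang and Li(2023)]{ZL23} H.~Zhang and P.~Li. Optimal estimator for linear regression with shuffled labels. arXiv:2310.01326.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:upper}}

Write $\kappa=(\log n)^C$ for the factor in the theorem. From $n\ge s\ge\kappa nr^{-t/2}$ we get $r\ge\kappa^{2/t}$. Since $D\ge r^2$, we have $s_t\ge\sqrt n(D/r^2)^{t/4}\ge\sqrt{sD}/r$, so $s\ge\kappa^2D/r^2$. For large $C$, Proposition~\ref{prop:stage2} therefore applies to matchings of size $\lceil s/400\rceil$.

On the events of Propositions~\ref{prop:stage1} and~\ref{prop:stage2}, each run returns $\M$ with probability at least $0.9$. By Hoeffding's inequality, more than half of the runs do so except with probability $\exp(-2\cdot0.4^2\cdot4\log n)\le1/n$. \qed

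\section{Proofs of Lemmas~\ref{lem:select} and~\ref{lem:kernel}}\label{app:lemmas}

Here and in the next two sections we use the facts in Appendix~\ref{app:aux}. We set $\omega=\sqrt r$ for correct links and $\omega=1$ for incorrect ones, and write $\omega_J$ for the value on a family $J$. We invoke Lemma~\ref{lem:select} and union bounds a bounded number of times, each with failure probability at most $n^{-2}$, and work on the intersection of the resulting events. None of them depends on the ordering.

\medskip
\noindent(I) \emph{Proof of Lemma~\ref{lem:select}.} For a family $H$ of the first type, write $\Sigma_H=\sum_{i\in H}F_J(z_i)$. Choose, measurably in the records of $H$ and $J$, a functional $\phi_{H,J}$ of norm at most one with $\phi_{H,J}(\Sigma_H)=\|\Sigma_H\|$. Call a link $i$ \emph{exceptional} for $(H,J)$ if
\[
|\phi_{H,J}(F_J(z_i))|>L\,v(J),\qquad L=e(57\log n)^t .
\]
Fix disjoint $G,H$ such that $(G\cup H,J)$ is free. Given the records of $H$ and $J$, the vectors $z_i$, $i\in G$, are independent. Each link of $G$ is exceptional with probability at most $n^{-57}$ by Lemma~\ref{lem:hyper}. The number of triples $(G,H,J)$ with $|G|=g$ and $|H|+|J|\le10g$ is at most $n^{4g}(2n^4+1)^{10g}\le n^{54g}$. So with probability at least $1-\sum_{g\ge1}n^{-3g}\ge1-n^{-2}$, there is no such triple with $g\ge1$ in which all of $G$ is exceptional. Assume this event.

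Let $(I,J)$ be free and $|I|>k/2$. Choose signs with $\|\sum_{I}\epsilon_iF_J(z_i)\|\le R=R(I,J)$, and let $H$ be the smaller of the two sign classes. Then $|H|\le|I|/2$ and $\|\Sigma_I-2\Sigma_H\|\le R$. Hence
\[
\|\Sigma_I\|\le2\phi_{H,J}(\Sigma_H)+R\le|\phi_{H,J}(\Sigma_I)|+2R .
\]
Let $G$ be the set of exceptional links in $I\setminus H$. If $|G|>|I|/4$, then $|H|+|J|\le\frac52|I|<10|G|$, which is excluded. Thus $|G\cup H|\le\frac34|I|$, and
\[
\|\Sigma_I\|\le\|\Sigma_{G\cup H}\|+L|I|v(J)+2R .
\]
By Jensen's inequality, $R(\cdot,J)$ does not increase on passing to a subfamily. After $O(\log n)$ repetitions at most $k/2$ links remain. \qed

\medskip
\noindent(II) \emph{Double sums.} Let $h(z,z')$ be a fixed polynomial map of degree at most $t$ in each argument, and let $(I,J)$ be free. Apply Lemma~\ref{lem:select} to $F_J(z)=\sum_{j\in J}h(z,z_j)$ or to its counterpart with the arguments exchanged. Always reduce the larger family, taking $k$ to be its size. After $O(\log n)$ applications one family is empty. Therefore
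\begin{equation}\label{eq:double}
\Big\|\sum_{i\in I,\,j\in J}h(z_i,z_j)\Big\|\la\max_{I'\subseteq I,\,J'\subseteq J}\big\{R(I',J')+|I'|v(J')+R'(J',I')+|J'|v'(I')\big\},
\end{equation}
where $R',v'$ refer to the exchanged arguments.

\medskip
\noindent(III) \emph{Single sums.} Put $\zeta=z^{\otimes q}-\E z^{\otimes q}$, and let $Q$ be a deterministic matrix. Apply Lemma~\ref{lem:select} to $F(z)=Q\zeta$, with empty second family and $k=1$. Lemma~\ref{lem:hyper} gives $\|Q\zeta_j\|^2\la\E\|Q\zeta\|^2$ for all links, which bounds $R$. Lemma~\ref{lem:moments} bounds $v$. After splitting as in Lemma~\ref{lem:reduce}(b), every family $J$ satisfies
\begin{equation}\label{eq:single}
\Big\|\sum_{j\in J}Q\zeta_j\Big\|\la\big(|J|\E\|Q\zeta\|^2\big)^{1/2}+|J|\,\omega_J^{q-1}\|Q\| .
\end{equation}
Take $Q$ to be the identity and use Lemma~\ref{lem:reduce}(a). This gives the first of the bounds
\begin{equation}\label{eq:gram}
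\Big\|\sum_{j\in J}\zeta_j\zeta_j^\HH\Big\|\la D^q+|J|\omega_J^{2q-2},\qquad
\Big\|\sum_{j\in J}z_j^{\otimes q}(z_j^{\otimes q})^\HH\Big\|\la D^q+|J|\omega_J^{2q}.
\end{equation}
The second follows by adding the means.

\medskip
\noindent(IV) \emph{Proof of Lemma~\ref{lem:kernel}.} By Lemma~\ref{lem:reduce}(a), it suffices to show for all families that
\begin{equation}\label{eq:cut}
\Big|\sum_{i\in I,\,j\in J}\Delta_{ij}\Big|\la\sqrt{|I||J|(|I|+|J|)D^q}+\chi|I||J| .
\end{equation}
At most $8\min\{|I|,|J|\}$ terms involve overlapping links. Each is $\la D^{q/2}$ by \eqref{eq:point} and $r^2\le D$. For the other terms, Lemma~\ref{lem:reduce}(b) lets us assume that $(I,J)$ is free. Then
\begin{equation}\label{eq:expand}
\Delta_{ij}=\zeta_i^\T\zeta_j+\zeta_i^\T\E z_j^{\otimes q}+\zeta_j^\T\E z_i^{\otimes q},
\end{equation}
and the last two terms are $\la\chi$ by \eqref{eq:point}.

Apply \eqref{eq:double} to $h=\zeta^\T\zeta'$. For independent arguments, $h$ is obtained from $(z^\T z')^q$ by centering in each argument, so $\E|h|^2\le\E|z^\T z'|^{2q}=O(D^q)$. Thus $|h(z_i,z_j)|\la D^{q/2}$ for all non-overlapping links, and $R(I,J)\la\sqrt{|I|}\,|J|D^{q/2}$.

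Next choose $Q$ with $\|Qa\|^2=\E|\zeta^\T a|^2$ for all $a$, where $\zeta$ has the type of $I$. Then $v(J)=\|\sum_JQ\zeta_j\|$, $\|Q\|=O(\omega_I^{q-1})$ and $\E\|Q\zeta'\|^2=\E|h|^2$. By \eqref{eq:single},
\[
|I|v(J)\la|I|\sqrt{|J|D^q}+|I||J|(\omega_I\omega_J)^{q-1}.
\]
Since $(\omega_I\omega_J)^{q-1}\le\chi$, these bounds and their symmetric counterparts prove \eqref{eq:cut}. \qed

\section{Proof of Proposition~\ref{prop:stage1}}

Let $s'\ge s$ be the actual number of correct pairs, let $\kappa=(\log n)^C$, and put $\Lambda=s'r^{t/2}$. By assumption,
\begin{equation}\label{eq:Lambda}
\Lambda\ge\kappa n,\qquad\Lambda^2\ge\kappa^2nD^{t/2},\qquad r^{-1/2}\le\kappa^{-1/t}.
\end{equation}
The factors hidden in $\la$ do not depend on $C$, which is chosen last.

\medskip
\noindent(I) \emph{Reduction to a comparison of norms.} A triple defines an augmented link unless $\theta^*(i)=i'$ or $\theta^*(i'')\in\{i,i'\}$. The probability that this happens for some triple is at most $6\lfloor n/100\rfloor/(n-1)\le0.07$. By Chebyshev's inequality, with probability at least $0.99$ both $I$ and $J$ initially contain at least $s'/110$ correct links.

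Assume that all triples define links and that these counts hold. Throughout Stage 1 we can then split $I=I_0\cup I_1$ and $J=J_0\cup J_1$ into incorrect and correct families. No record occurs twice, and $s'/200\le|I_1|,|J_1|\le s'$. We will show that for all such families
\begin{equation}\label{eq:compare}
\max_{I'\subseteq I_0}\Big\|\sum_{i\in I'}M_i\Big\|\la\kappa^{-1/t}\|M\|,\qquad M\ne0 .
\end{equation}
Grouping terms by the signs of their real and imaginary parts shows that $\sum_{i\in I_0}|u^\HH M_iu'|$ is at most four times the maximum in \eqref{eq:compare}. On the other hand, $\sum_{i\in I}|u^\HH M_iu'|\ge\|M\|$. For large $C$, each draw is therefore incorrect with probability at most $10^{-4}$. By Markov's inequality, more than $1\%$ of the draws are incorrect with probability at most $0.01$. The proposition follows. Any unit vectors with $|u^\HH Mu'|\ge\|M\|/2$ would serve equally well.

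\medskip
\noindent(II) \emph{Even $t$.} Lemma~\ref{lem:kernel} with $q=\ell$ shows that the maximum in \eqref{eq:compare} is
\[
\la\sqrt{nD^\ell}+n+\sqrt{ns'r^\ell}\le3\kappa^{-1/2}\Lambda .
\]
The block of $M$ indexed by $I_1\times J_1$ is a constant matrix of norm at least $\Lambda/200$, plus a matrix of norm $\la\sqrt{nD^\ell}+\Lambda/\sqrt r\le2\kappa^{-1/t}\Lambda$. So $\|M\|\ge\Lambda/400$, and \eqref{eq:compare} holds.

\medskip
\noindent(III) \emph{Odd $t$: preparations.} Let $t=2\ell+1$ and $p=n+s'r^\ell=n+\Lambda/\sqrt r$. The assumption $D^{t/2}\le nr$ gives $D^\ell\le n$ and $D^{t/2}/\sqrt r\le\sqrt{nD^{t/2}}$. With \eqref{eq:Lambda} we obtain
\begin{equation}\label{eq:p}
p\le2\kappa^{-1/t}\Lambda,\qquad pD^{t/2}\le2\Lambda^2/\kappa .
\end{equation}
Every subfamily $H$ of $I_0,I_1,J_0$ or $J_1$ satisfies $|H|\omega_H^{2\ell}\le p$ and $|H|\omega_H^t\le\Lambda$. By \eqref{eq:gram},
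\begin{equation}\label{eq:W}
W(H):=\Big\|\sum_{j\in H}w_jw_j^\HH\Big\|\la D^\ell+|H|\omega_H^{2\ell}\le2p .
\end{equation}
We will repeatedly use that $\|\sum_Hc_jw_jw_j^\T\|\le W(H)\max|c_j|$, and that $\sum_H\|Uw_j\|\|Vw_j\|\le W(H)$ for matrices with $\|U\|_F=\|V\|_F=1$.

\medskip
\noindent(IV) \emph{Odd $t$: lower bound on $\|M\|$.} Put $b=\Gamma/\sqrt r$ and $\beta_i=b^\T z_i$. Then
\[
(b^{\otimes2\ell})^\T M\,b^{\otimes2\ell}=g_I^\T g_J,\qquad
g_I=\sum_{i\in I}\beta_i^{2\ell}z_i=\Gamma\sum_{i\in I_1}\beta_i^{2\ell}+\sum_{i\in I}\beta_i^{2\ell}(z_i-\E z_i).
\]
By \eqref{eq:point}, $|\beta_i|\la1$ on $I_0$ and $|\beta_i-\sqrt r|\la1$ on $I_1$. The first bound in \eqref{eq:gram} with $q=1$ gives
\[
\big\|g_I-|I_1|r^{t/2}b\big\|\la s'r^\ell+\sqrt{n(D+n)}+r^\ell\sqrt{s'(D+s')}\la p+\sqrt{pD^{t/2}}\la\kappa^{-1/t}\Lambda .
\]
Here we used $D\le n$, $r^\ell D\le D^{\ell/2+1}\le D^{t/2}$, and \eqref{eq:p}. The same bound holds for $g_J$. Hence $\|M\|\ge(\Lambda/400)^2$ for large $C$.

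\medskip
\noindent(V) \emph{Odd $t$: the incorrect links.} Let $h(z,z')=(z^\T z')(ww^\T)\otimes(w'w'^\T)$. From now on, $I$ and $J$ denote subfamilies as in (III) that share no record, at least one of them incorrect. We claim that
\begin{equation}\label{eq:odd}
\Big\|\sum_{i\in I,\,j\in J}h(z_i,z_j)\Big\|\la\tau:=p\Lambda+pD^{t/2}+\Lambda\sqrt{pD^{t/2}} .
\end{equation}
By \eqref{eq:p}, $\tau\le6\kappa^{-1/t}\Lambda^2$, so \eqref{eq:odd} and (IV) imply \eqref{eq:compare}.

Identify unit vectors of length $D^{2\ell}$ with $D^\ell\times D^\ell$ matrices $U,V$ of unit Frobenius norm. The bilinear form of $h(z,z')$ at $U,V$ is $(z^\T z')(w^\T Uw')(w^\T Vw')$. Each $i$ overlaps at most eight links $j$. By \eqref{eq:point} and \eqref{eq:W}, the overlapping terms therefore contribute
\[
\la\sqrt D\,D^\ell\sum_{i\in I}\|U^\T w_i\|\|V^\T w_i\|\la pD^{t/2}.
\]
By Lemma~\ref{lem:reduce}(b) we may now assume that $(I,J)$ is free. Exchanging the arguments of $h$ only permutes its rows and columns. In view of \eqref{eq:double}, it remains to bound $|I|v(J)$ and $R(I,J)$ for all such pairs.

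\smallskip
\emph{Bound on $|I|v(J)$.} By convexity, the supremum defining $v(J)$ is attained at a rank-one functional. So we need the $L^2$-norm of
\[
f(z)=A^\T z^{\otimes t},\qquad A=\sum_{j\in J}z_j\otimes Uw_j\otimes Vw_j .
\]
Expanding $\|A\|^2$ over the rows of $U$ and $V$ gives
\[
\|A\|\le\sup_{\|a\|=\|u\|=\|u'\|=1}\ \sum_{j\in J}|a^\T z_j|\,|u^\T w_j|\,|u'^\T w_j| .
\]
Let $H$ consist of the $\lceil D/\omega_J^2\rceil$ links with the largest $|a^\T z_j|$, or of all links if $J$ has fewer. Then $W(H)\la D^\ell$, so $H$ contributes $\la D^{t/2}$. For $j\notin H$, the value $|a^\T z_j|^2$ is at most its average over $H$, which is $\la\omega_J^2$ by \eqref{eq:gram}. These links contribute $\la\omega_JW(J)\la D^{t/2}+\Lambda$. Lemma~\ref{lem:moments} now gives
\[
|I|(\Var f)^{1/2}\la|I|\omega_I^{2\ell}\|A\|\la p(D^{t/2}+\Lambda).
\]
The mean of $f$ vanishes unless $I$ is correct. In that case $J$ is incorrect, and \eqref{eq:point2} yields
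\[
|I|\,|\E f|\le|I|\sum_{j\in J}\|\mu_t[z_j]\|\,\|Uw_j\|\,\|Vw_j\|\la s'r^{t/2}p=\Lambda p .
\]
Thus $|I|v(J)\la\tau$.

\smallskip
\emph{Bound on $R(I,J)$.} Let $T_i=\sum_{j\in J}(z_i^\T z_j)w_jw_j^\T$, so that $F_J(z_i)=(w_iw_i^\T)\otimes T_i$ and $\|T_i\|\la\sqrt D\,p$. These matrices are symmetric of size at most $n^2$. By Lemma~\ref{lem:khin},
\[
R(I,J)^2\la D^\ell\,\Big\|\sum_{i\in I}\|T_i\|^2w_iw_i^\HH\Big\| .
\]
Put $k=\lceil(D/r)^\ell\rceil$. By \eqref{eq:W}, every family of at most $k$ links has $W\la D^\ell$. If $|I|\le k$, it follows that $R(I,J)\la pD^{t/2}$. Otherwise, let $H\subset I$ consist of the $k$ links with the largest $\|T_i\|$, and let $\vartheta^2=k^{-1}\sum_{i\in H}\|T_i\|^2$. Then
\begin{equation}\label{eq:R}
R(I,J)^2\la D^tp^2+D^\ell p\,\vartheta^2 .
\end{equation}
To bound $\vartheta$, apply Lemma~\ref{lem:select} to the free pair $(J,H)$ with
\[
F_H(z)=\big((z_i^\T z)\,ww^\T\big)_{i\in H},\qquad\|(A_i)_{i\in H}\|=\Big(\frac1k\sum_{i\in H}\|A_i\|^2\Big)^{1/2},
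\]
so that $\vartheta=\|\sum_{j\in J}F_H(z_j)\|$. There are three terms to bound.
\begin{itemize}
\item The remaining subfamily of $J$ has at most $k$ links. Its sum has norm $\la\sqrt D\,D^\ell\le\sqrt{D^{\ell+1}p}$.
\item By Lemma~\ref{lem:khin}, applied for each $i\in H$, the term with random signs is $\la\sqrt{D\cdot D^\ell\,W(J)}\la\sqrt{D^{\ell+1}p}$.
\item A functional of norm at most one is given by matrices $N_i$ whose squared nuclear norms sum to at most $1/k$. Its value at $F_H(z)$ is $A^\T z^{\otimes t}$ with $A=\sum_{i\in H}z_i\otimes N_i$. By \eqref{eq:gram}, $\|A\|^2\la(D+kr)/k\le2r$. Lemma~\ref{lem:moments} gives $|J|v(H)\la|J|\omega_J^t\sqrt r\le\Lambda\sqrt r$.
\end{itemize}
Hence $\vartheta^2\la D^{\ell+1}p+\Lambda^2r$. Since $D^\ell r\le D^{t/2}$, \eqref{eq:R} becomes $R(I,J)^2\la D^tp^2+\Lambda^2pD^{t/2}\le\tau^2$. This proves \eqref{eq:odd}. \qed

\section{Proof of Proposition~\ref{prop:stage2}}

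Candidate matches are plain links, and $K_{ef}=r\,\mathbb I(e,f\in\M)+\Delta_{ef}$. Write $\Delta(P,S)=\sum_{e\in P,f\in S}\Delta_{ef}$, $s_0=|S_0|$ and $\gamma=10^{-3}$. Split two nonempty matchings $P,S$ into their correct and incorrect links. Lemma~\ref{lem:kernel} gives $|\Delta(P,S)|\la|P||S|(\sqrt r+\sqrt{D/|P|}+\sqrt{D/|S|})$. So for large $C$,
\begin{equation}\label{eq:PS}
|\Delta(P,S)|\le\gamma r\Big(|P||S|+|S|\sqrt{s_0|P|}+|P|\sqrt{s_0|S|}\Big).
\end{equation}

As a set of links, $\M$ does not depend on the data, which yields a sharper bound. A plain link $e$ overlaps at most two links of $\M$, and each contributes $\la\sqrt D$ to $\Delta(\{e\},\M)$. For the others use \eqref{eq:expand}. The sum of the $\zeta_e^\T\zeta_f$ has second moment $O(n_*D)$, and each remaining term is $\la\sqrt r$. By Lemma~\ref{lem:hyper}, $|\Delta(\{e\},\M)|\la\sqrt{n_*D}+n_*\sqrt r$ for all $e$. As $n_*\ge0.99s_0$, for large $C$ this gives
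\begin{equation}\label{eq:eM}
|\Delta(\{e\},\M)|\le\gamma rn_* .
\end{equation}

By \eqref{eq:PS}, $0.97r\le\widehat r\le1.01r$. Suppose that at least $99\%$ of $S$ is correct. Apart from the term $\Delta(\{e\},S)/|S|$, the weight of $e$ in \eqref{eq:update} is then at least $0.48r$ for $e\in\M$ and at most $-0.48r$ otherwise. Let $P_1=S^+\setminus\M$, $P_2=\M\setminus S^+$ and $k^+=|P_1|+|P_2|$. Comparing $S^+$ with the feasible matching $\M$ gives
\begin{equation}\label{eq:basic}
0.48\,r\,k^+|S|\le|\Delta(P_1,S)|+|\Delta(P_2,S)| .
\end{equation}
For $S=S_0$, \eqref{eq:PS} and \eqref{eq:basic} give $0.48k^+\le2\gamma(k^++\sqrt{s_0k^+})$. Hence $k^+\le n_*/200$.

Now suppose that $k=|S\,\triangle\,\M|\le n_*/200$. Then $|S|\ge0.995n_*$, at least $99\%$ of $S$ is correct, and $\sqrt{s_0k}\le n_*$. For $a=1,2$, write
\[
\Delta(P_a,S)=\Delta(P_a,\M)+\Delta(P_a,S\setminus\M)-\Delta(P_a,\M\setminus S).
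\]
Bound the first term by \eqref{eq:eM} and the others by \eqref{eq:PS}. After division by $rn_*$, \eqref{eq:basic} yields
\[
0.47k^+\le\gamma k^++4\gamma\big(2k^++\sqrt{kk^+}\big),
\]
so $k^+\le k/2$. After $\lceil\log_2n\rceil$ further steps no error remains. \qed

\medskip
\noindent\emph{Remark.} Let $(\log n)^CD/r^2\le s_0\le n_*$. By \eqref{eq:PS}, a matching $S$ of size $s_0$ with a fraction $\alpha$ of correct links satisfies $|\sum_{e,f\in S}K_{ef}-\alpha^2rs_0^2|\le3\gamma rs_0^2$. A maximizer of this sum therefore has $\alpha\ge0.99$. This is the exhaustive search mentioned after the proposition.

\section{Proof of Theorem~\ref{thm:lower}}

Let $t$ be the least integer $t\ge2$ with $D^{t/2}\ge n$. Since $D\ge n^{8\varepsilon}$, we have $t\le\bar t:=2+1/(4\varepsilon)$. Put $\delta=2s/n$. Then
\begin{equation}\label{eq:delta}
\delta r^{(t-1)/2}\le2n^{-\varepsilon},\qquad n\delta^2(r^2/D)^{t/2}\le4n^{-2\varepsilon},\qquad sr^2/D\ge n^\varepsilon .
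\end{equation}
The first bound follows from $s_*\le s_{t-1}=nr^{-(t-1)/2}$ if $t\ge3$, and from $s_2=\sqrt{nD}/r\le n/\sqrt r$ if $t=2$. The second follows from $s_*\le s_t$, and the third from $s_*\ge\sqrt{nD}/r\ge Dr^{-3/2}$.

\medskip
\noindent(I) \emph{Construction.} Write $B=B^*$ and $P_0=N(0,I_{d+m})$, and let $G_B$ be the law of a correct pair. Both marginals of $G_B$ are standard Gaussian. Norms of functions refer to $P_0$ or its powers.

For a symmetric tensor $a$ of order $j$, let $h_a(x)=a^\T{:}x^{\otimes j}{:}/\sqrt{j!}$, where the colons denote the Wick (Hermite) product. The map $a\mapsto h_a$ is an isometry. Moreover, $\E_{G_B}h_a(x)h_{a'}(y)$ equals $a^\T B^{\otimes j}a'$ if $a'$ also has order $j$, and zero otherwise \citep[Theorem 3.9]{Jan97}. Summing over orthonormal bases of the symmetric tensors of order $j$, define
\[
L_j(x,y)=\sum_{a,a'}(a^\T B^{\otimes j}a')\,h_a(x)h_{a'}(y).
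\]
Then $\E_{G_B}f=\sum_{j\ge0}\E_{P_0}[fL_j]$ for every polynomial $f$. We have $L_0=1$ and $\|L_j\|_{L^2}^2\le r^j$. For $j\ge1$, the conditional mean of $L_j$ given either argument is zero. Set
\[
g=-\frac\delta{1-\delta}\sum_{j=1}^{t-1}L_j,\qquad\text{so that}\quad\|g\|_{L^2}\le4\sqrt t\,n^{-\varepsilon}
\]
by \eqref{eq:delta}. On polynomials, the signed measure $\widetilde P_B=\delta G_B+(1-\delta)(1+g)P_0$ acts as the density $1+\delta\sum_{j\ge t}L_j$.

We next remove the negative part of $1+g$. With $\nu=n^{\varepsilon/(2t)}$, Lemma~\ref{lem:hyper} gives $\|g\|_{L^\nu}\le\nu^t\|g\|_{L^2}\le1/e$. Hence
\[
\|(1+g)_-\|_{L^2}\le(\E_{P_0}|g|^\nu)^{1/2}\le\alpha:=e^{-\nu/2}.
\]
Let $1+\bar g$ be the probability density proportional to $(1+g)_+$. The normalizing constant lies in $[1,1+\alpha]$, so $\|\bar g-g\|_{L^2}\le3\alpha$. Define
\[
P_B=\delta G_B+(1-\delta)H_B,\qquad H_B=(1+\bar g)P_0 .
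\]

\noindent(II) \emph{Part (a).} Let the files share $n_*\sim\mathrm{Bin}(n,\delta)$ units, placed as correct pairs at uniformly random positions. The other $N=n-n_*$ records of each file come from distinct units, so their joint law is $P_0^{\otimes N}$.

We compare this law with a broken sample from $H_B$, that is, $N$ independent draws whose responses are permuted uniformly at random. The calculation follows the second-moment approach of \citet{BH05}. The broken sample has density $\Psi_{\bar g}$, where
\[
\Psi_g=\frac1{N!}\sum_\pi\prod_{i=1}^N\big(1+g(x_i,y_{\pi(i)})\big)
=\sum_{k=0}^N\ \sum_{|I|=|J|=k}\frac{(N-k)!}{N!}\sum_{\pi:I\to J}\ \prod_{i\in I}g(x_i,y_{\pi(i)})
\]
and $\pi$ ranges over bijections. The terms belonging to different $(I,J)$ are orthogonal, because $g$ has zero conditional means. Each has norm at most $\binom Nk^{-1}\|g\|_{L^2}^k$. Therefore
\[
\|\Psi_g-1\|_{L^2}^2\le\sum_{k\ge1}\|g\|_{L^2}^{2k}=o(1).
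\]
Replacing one factor at a time gives $\|\Psi_{\bar g}-\Psi_g\|_{L^1}\le3\alpha n(1+2\alpha)^n=o(1)$. So the two laws are within $o(1)$ in total variation, uniformly in $B$ and $N$.

The linkage procedure orders the $N$ responses by a permutation $\pi$ drawn with probability proportional to $\prod_i(1+\bar g(x_i,y_{\pi(i)}))$, and arbitrarily if all products vanish. By Bayes' rule, this step turns a broken sample into a sample from $H_B^{\otimes N}$. Applied to $P_0^{\otimes N}$, it therefore yields a law within $o(1)$ of $H_B^{\otimes N}$. Finally, condition on $n_*\ge s$, an event of probability $1-o(1)$. This proves (a).

\medskip
\noindent(III) \emph{Part (b).} We first bound the moments of $\langle B,B'\rangle=\tr(B^\T B')$ for an independent copy $B'$. A standard Gaussian $d\times m$ matrix has polar decomposition $Z=QS^{1/2}$, with $Q$ uniform and independent of $S=Z^\T Z$. Thus $\E[Z\mid Q]=\beta Q$ with $\beta=\E\tr S^{1/2}/m$. Since $\E\tr S/m=d$ and $\E\tr S^2/m=d(d+m+1)$, H\"older's inequality gives $\beta^2\ge d/3$. By Jensen's inequality, for every integer $k\ge1$,
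\begin{equation}\label{eq:overlap}
\|\E B^{\otimes k}\|_F^2=\E\langle B,B'\rangle^k\le\Big(\frac r{m\beta}\Big)^k\E|\langle Z,Q'\rangle|^k\le(3kr^2/D)^{k/2}.
\end{equation}

Let $c=\varepsilon/(5\bar t)$ and $K=\lfloor n^c\rfloor$. Let $\Phi$ be the polynomial of degree at most $K$ with $\E_{\mathbb P_1}f=\E_{\mathbb P_0}[f\Phi]$ for all $f$ of degree at most $K$. Define $\widetilde\Phi$ in the same way from $\widetilde P_B$. By the Cauchy--Schwarz inequality, it suffices to prove $\|\Phi-1\|_{L^2}\le n^{-\varepsilon/2}$. We have the orthogonal expansion
\[
\widetilde\Phi=\sum_{I\subseteq\{1,\dots,2n\}}\delta^{|I|}\sum_{\substack{j_i\ge t\ (i\in I)\\ 2\sum j_i\le K}}\E_B\prod_{i\in I}L_{j_i}(x_i,y_i).
\]
With $k=\sum j_i$, the Hermite coefficients of the last expectation are $(\otimes_ia_i)^\T\E[B^{\otimes k}](\otimes_ia_i')$. By Bessel's inequality and \eqref{eq:overlap}, its squared norm is at most $\lambda^k$, where $\lambda=(3Kr^2/D)^{1/2}\le1/2$. Using \eqref{eq:delta},
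\[
\|\widetilde\Phi-1\|_{L^2}^2\le(1+2\delta^2\lambda^t)^{2n}-1\le\exp\big(16(3K)^{t/2}n^{-2\varepsilon}\big)-1=o(n^{-\varepsilon}).
\]

It remains to compare $\Phi$ and $\widetilde\Phi$. Let $1+\psi$ and $1+\widetilde\psi$ be the polynomials of degree at most $K$ that represent $P_B$ and $\widetilde P_B$ for one observation. Both $\psi$ and $\widetilde\psi$ have mean zero and norm at most $n^K$, and $\|\psi-\widetilde\psi\|_{L^2}\le3\alpha$. The polynomial $\Phi$ is the orthogonal projection of $\E_B\sum_{|I|\le K}\prod_{i\in I}\psi(x_i,y_i)$ onto degree at most $K$, and similarly for $\widetilde\Phi$. Therefore
\[
\|\Phi-\widetilde\Phi\|_{L^2}\le(2n+1)^K\cdot3\alpha K\,n^{K^2}.
\]
This is smaller than every power of $n$, because $K^2\log n=o(\nu)$. Part (b) follows.

\medskip
\noindent(IV) \emph{Part (c).} Run the method on the first $n$ observations. If it returns a matching, let $\widehat B$ be the sum of $\x_j\y_i^\T$ over that matching. Put $U=\widehat B/\|\widehat B\|_F$, or $U=0$ if $\widehat B=0$. Reject $\mathbb P_0$ if $\x_i^\T U\y_i>\log^2n$ for one of the last $n$ observations. By Lemma~\ref{lem:hyper}, the level is $o(1)$.

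Consider first the linked file from (II). If $\|\widehat B-B\|_F\le\frac12\|B\|_F$, then $\langle U,B\rangle\ge\sqrt r/2$. If the method returns $\theta^*$, then $\widehat B$ equals $\widetilde B=\sum_u\x^{(u)}\y^{(u)\T}$, where the sum is over the shared units. Given $B$ and $n_*$, we have $\E\|\widetilde B-n_*B\|_F^2\le3n_*D$ and $\Var\langle\widetilde B,B\rangle\le2n_*r$. So except with probability $o(1)$,
\[
\frac{\langle\widetilde B,B\rangle}{\|\widetilde B\|_F}\ge\frac{n_*r/2}{n_*\sqrt r+\sqrt{n_*D\log n}}\ge n^{\varepsilon/3},
\]
by \eqref{eq:delta}. Thus $\langle U,B\rangle\ge n^{\varepsilon/3}$ with probability at least $p-o(1)$. By (a), the same is true under $\mathbb P_1$.

With probability $1-o(1)$, one of the last $n$ observations is drawn from $G_B$. For the first such observation, $\x_i^\T U\y_i$ has conditional mean $\langle U,B\rangle$ and variance at most $2$. Chebyshev's inequality shows that the power is at least $p-o(1)$. \qed

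\section{Auxiliary Results}\label{app:aux}

\begin{lemmaApp}[{\citealp[Theorem 5.10]{Jan97}}]\label{lem:hyper}
If $f$ is a polynomial of degree at most $k$ in jointly Gaussian variables, then $\|f\|_{L^\nu}\le(\nu-1)^{k/2}\|f\|_{L^2}$ for $\nu\ge2$. In particular, for $A\ge1$,
\[
\mathbf P\big(|f|>e(A\log n)^{k/2}\|f\|_{L^2}\big)\le n^{-A}.
\]
\end{lemmaApp}

\noindent By the triangle inequality in $L^{\nu/2}$, both statements extend to polynomials with values in a real or complex Euclidean space.

\begin{lemmaApp}[{\citealp[\S4.1]{Tro15}}]\label{lem:khin}
For complex symmetric $N\times N$ matrices $A_i$ and independent random signs $\epsilon_i$,
\[
\E\Big\|\sum_i\epsilon_iA_i\Big\|^2\le2\log(2eN)\,\Big\|\sum_iA_iA_i^\HH\Big\| .
\]
\end{lemmaApp}

\begin{lemmaApp}\label{lem:moments}
Let $z$ be the vector of a plain link and $q=1$, or of an augmented link and $1\le q\le t$. If the link is incorrect, then $\E z^{\otimes q}=0$. If it is correct, then $\mu_q=\E z^{\otimes q}$ is real, $\mu_1=\Gamma$, and $r^{q/2}\le\|\mu_q\|\le q!\,r^{q/2}$. In both cases, $\Var(A^\T z^{\otimes q})\le C_q\,\omega^{2q-2}\|A\|^2$ for every complex tensor $A$.
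\end{lemmaApp}

\begin{proof}
Write $z=\xi\otimes\eta$. By Wick's formula \citep[Chapter 3]{Jan97}, a product of centered jointly Gaussian variables is a sum over the partial pairings of its factors. Each term is the product of the expectations of the pairs, times the Wick product of the unpaired factors.

For augmented links, $\E\xi\xi^\T=0$ and $\E\eta\eta^\T=0$. For plain links there is only one factor of each kind. Hence only pairs consisting of a $\xi$ and an $\eta$ contribute. Their expectation is $\Gamma$ for a correct link and zero otherwise.

A term of $A^\T z^{\otimes q}$ with $k$ pairs is a Wick polynomial of degree $2(q-k)$. Its coefficient tensor is $A$ contracted with $k$ copies of $\Gamma$, and so has norm at most $r^{k/2}\|A\|$. The vector $(\xi,\eta)$ is the image of a standard Gaussian vector under a linear map of norm at most $2$. The term therefore has $L^2$-norm $O(r^{k/2}\|A\|)$. It is centered for $k<q$ and constant for $k=q$. This proves the variance bound.

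The constant terms show that $\mu_q$ is a sum of $q!$ rearrangements of $\Gamma^{\otimes q}$. Viewing $\Gamma$ as a $d\times m$ matrix, their mutual inner products are products of traces of powers of $\Gamma^\T\Gamma$, and hence nonnegative. The bounds on $\|\mu_q\|$ follow.
\end{proof}

If two links share no record, then $\xi_i,\xi_j$ are independent, and so are $\eta_i,\eta_j$. Hence $\E|\xi_i^\T\xi_j|^2\le4d$ and $\E|\eta_i^\T\eta_j|^2\le4m$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:hyper} give $\E|z_i^\T z_j|^{2q}=O(D^q)$, and similarly $\E\|z_i\|^{2q}=O(D^q)$. By Lemmas~\ref{lem:hyper} and~\ref{lem:moments} and a union bound, the following hold with probability at least $1-n^{-2}$. For all links $i$, and all links $j$ that share no record with $i$,
\begin{equation}\label{eq:point}
\|z_i\|\la\sqrt D,\qquad|z_i^\T z_j|\la\sqrt D,\qquad\big|\mu_q^\T(z_i^{\otimes q}-\E z_i^{\otimes q})\big|\la r^{q/2}\omega^{q-1}.
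\end{equation}
For all incorrect augmented links $j$, the contraction $\mu_t[z_j]$ of the first factor of $\mu_t$ with $z_j$ satisfies
\begin{equation}\label{eq:point2}
\|\mu_t[z_j]\|\la r^{t/2},
\end{equation}
since Lemma~\ref{lem:moments} with $q=1$ gives $\E\|\mu_t[z_j]\|^2=O(\|\mu_t\|^2)$.

\begin{lemmaApp}\label{lem:reduce}
(a) Every unit vector in $\CC^n$ is a linear combination of vectors $\mathbf 1_S/\sqrt{|S|}$ whose coefficients have absolute sum at most $4\sqrt{1+\log n}$.

(b) Every family splits into five subfamilies without overlaps. Given families $I,J$, each link of one overlaps at most eight links of the other. For elements $h_{ij}$ of a normed space, the sum over the non-overlapping $(i,j)\in I\times J$ has norm at most
\[
6400\,\max\Big\{\Big\|\sum_{i\in I',\,j\in J'}h_{ij}\Big\|:\ I'\subseteq I,\ J'\subseteq J,\ (I',J')\text{ free}\Big\}.
\]
\end{lemmaApp}

\begin{proof}
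(a) Split the vector into the positive and negative parts of its real and imaginary parts. For one such part, order the entries as $c_1\ge\dots\ge c_n\ge c_{n+1}=0$. Then $c=\sum_k(c_k-c_{k+1})\mathbf 1_{\{1,\dots,k\}}$, and
\[
\sum_k(c_k-c_{k+1})\sqrt k\le\sum_kc_k/\sqrt k\le\sqrt{1+\log n}.
\]

(b) A link has at most four units, and a unit occurs in at most two links of a family. This gives the bound of eight. It also shows that the overlap graph of a family has degree at most four, so that five colors suffice.

Consider one of the resulting $25$ pairs of subfamilies. Color each unit red or blue by a fair coin. Keep the links of the first subfamily whose units are all red and those of the second whose units are all blue. The retained pair of families is free. An overlapping $(i,j)$ is never retained. Every other $(i,j)$ is retained with a probability that depends only on the two types and is at least $2^{-8}$. Taking expectations proves the claim.
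\end{proof}

\end{document}
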